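# The Exponential Base of the Train Marshalling Problem: Equivalence with Set Cover and a Monotone Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Train Marshalling Problem (TMP), $n$ railcars bound for $t$ destinations must be grouped by destination on as few classification tracks as possible. The dynamic program of Falsafain and Tamannaei solves it in $O(nt2^t)$ time. Their recurrence sees the train only through two tables, and it runs equally fast on arbitrary tables. We ask whether the tables of an actual train permit a smaller exponential base than arbitrary ones, and we prove that they do not. Evaluating the recurrence on arbitrary tables, solving the TMP, and merely deciding whether $t-1$ tracks suffice all have the same optimal base in $t$. This base equals the optimal base of Set Cover in the number of elements. For trains of length polynomial in $t$, the same holds with sets of logarithmic size. Hence the base 2 cannot be improved if the log-Set Cover Conjecture is true. For monotone real circuits, a model that contains the recurrence, we prove without any conjecture that the base 2 is optimal: for every $\varepsilon>0$ and large $t$, such circuits need $2^{(1-\varepsilon)t}$ gates on the subtrains of a fixed train with at most $t2^{\varepsilon t}$ railcars.

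## I. Introduction

When a freight train enters a shunting yard, its railcars are sent one at a time to parallel classification tracks. The contents of the tracks are then joined into an outbound train. The Train Marshalling Problem asks for the least number $k_{\rm opt}$ of tracks with which the railcars of each destination can be made consecutive. One track per destination always suffices, so a train with $n$ railcars and $t$ destinations has $k_{\rm opt}\le t$.

Dahlhaus et al. [1] proved that the TMP is NP-hard. Brueggeman et al. [2] showed that it is fixed-parameter tractable in the number of tracks. Rinaldi and Rizzi [3] expressed it as a rainbow path problem and solved it by inclusion-exclusion in $2^t\,\mathrm{poly}(n)$ time. Falsafain and Tamannaei [4] then obtained an $O(nt2^t)$ dynamic program.

The recurrence of [4] uses two tables, which record where each group of railcars ends and whether it uses up a track. The tables of a train are very special. Starting a group later never makes it end earlier, and no group spreads over more than two tracks. This structure is used in [4] to skip entries of the dynamic program, but the factor $2^t$ remains. It is natural to ask whether the structure is worth anything in the exponent. *Is marshalling a train exponentially easier than evaluating the same recurrence on arbitrary tables?*

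The usual benchmark for dynamic programming over subsets is Set Cover on $u$ elements [5]. Kowalik and Lauri [6] reduced it to colorful path problems in general graphs, where there is no such structure to respect. Recent preprints of Chen, Mao and Zhang [7] and of Koana, Kumabe and Nederlof [8], which build on new satisfiability algorithms, solve Set Cover in $2^{o(u)}$ time for sets of bounded size. In [7] this is extended to sets of size $o(\log u)$. Lower bounds should therefore no longer be based on the bounded-size conjecture of [5]. The weaker log-Set Cover Conjecture of Krauthgamer and Trabelsi [9] is left open in [7]. To our knowledge, no $(2-\varepsilon)^u$ algorithm is known for unrestricted Set Cover.

In this paper, we answer the above question in the negative. Theorem 3 shows that the TMP has exactly the same optimal exponential base as the recurrence on arbitrary tables, and as unrestricted Set Cover. This holds even for the question of whether a single track can be saved. Polynomially long trains correspond in the same way to sets of size $O(\log u)$. The theorem assumes no conjecture, and it does not determine the common base. Theorem 8 determines the base for monotone real circuits, where it is 2. That theorem uses trains of length up to $t2^{\varepsilon t}$, for arbitrarily small $\varepsilon>0$.

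We also observe that a train needs all $t$ tracks precisely when its word of destinations contains every permutation as a subsequence. Uznański [10] proved that testing the latter property is coNP-complete. This is the closest earlier hardness result, but it gives no tight base. Both of our theorems apply to his problem as well.

The paper is organized as follows. Section II fixes the notation and characterizes the trains on which a track can be saved. Section III proves the equivalence with Set Cover, and Section IV proves the circuit lower bound. Section V contains concluding remarks.

## II. Notations and Problem Statement

We write $[N]=\{1,\dots,N\}$. Logarithms are binary, and $H$ is the binary entropy function. For $\theta\le1/2$, a set of size $u$ has at most $2^{H(\theta)u}$ subsets of size at most $\theta u$.

A *train* is a word of length $n$ over $[t]$ in which every letter occurs. The *block* $B_a\subseteq[n]$ is the set of railcars with destination $a$. We use Knuth's formulation of the TMP, as described in [4]. Write the sequence $\langle1,\dots,n\rangle$ repeatedly, and call each copy a *segment*. The blocks are placed in this sequence one after another, each railcar at its first occurrence after the end of the previous block. Then $k_{\rm opt}$ is the least number of segments used, over all orders of the blocks.

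Let $\omega(i,a)$ be the largest element of $B_a$ smaller than $i$, or $\max B_a$ if there is none. Let $\delta(i,a)=0$ if $i\le\min B_a$ and $\max B_a<n$, and let $\delta(i,a)=1$ otherwise. It is shown in [4] that $k_{\rm opt}=K[1,[t]]$, where

$$K[i,X]=\min_{a\in X}\bigl\{\delta(i,a)+K[\omega(i,a)+_n1,\;X\setminus\{a\}]\bigr\}.\tag{1}$$

Here $+_n$ is cyclic addition on $[n]$. The initial values are $K[1,\varnothing]=0$ and $K[i,\varnothing]=1$ for $i>1$.

We compare the TMP with three other problems.

- **Track Saving.** Given a train, decide whether $k_{\rm opt}<t$. If so, we say that the train *saves a track*.
- **Table Problem.** Given arbitrary tables $\delta:[n]\times[t]\to\{0,1\}$ and $\omega:[n]\times[t]\to[n]$, compute $K[1,[t]]$ as defined by (1).
- **Set Cover.** Given $m$ subsets of a set $U$ of size $u$, and a budget $\kappa$, decide whether at most $\kappa$ of them cover $U$. The *width* of an instance is the size of its largest set.

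The *exponent* of a problem is the infimum of the numbers $c\ge0$ for which it can be solved in time $2^{ct}$ (for Set Cover, $2^{cu}$) times a polynomial in the input length. Its *restricted exponent* is the supremum, over constants $\alpha\ge1$, of its exponent on instances with $n\le t^\alpha$ (for Set Cover, with width at most $\alpha\log u$). All these numbers are at most 1. The algorithms may be taken to be all deterministic or all randomized with bounded error. Our reductions are deterministic and apply in both cases.

**Lemma 1.** *A train saves a track if and only if some permutation of $[t]$ is not a subsequence of it.*

*Proof.* Fix an order $a_1,\dots,a_t$ of the blocks. The first block ends at its last railcar, in the first segment. Suppose that a block ends at railcar $i$. If all railcars of the next block exceed $i$, that block ends in the same segment. Otherwise it ends in the following segment, at its largest railcar smaller than $i$.

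Thus the order uses $t$ segments if the second case always occurs, and fewer otherwise. The second case always occurs exactly when greedy matching of $a_1,\dots,a_t$ from right to left succeeds. This happens exactly when $a_t\cdots a_1$ is a subsequence of the train. ∎

**Example 1.** The train $1231213$ contains all six permutations, so it needs three tracks. The train $123121$ does not contain $213$. Accordingly, the block order $3,1,2$ uses only two tracks, holding railcars $3,4,6$ and $1,2,5$.

Let $W_{t,N}$ be the train consisting of $N$ *rounds*, each equal to $12\cdots t$. A *subtrain* is obtained by deleting railcars while keeping at least one for each destination. Every train with at most $N$ railcars is a subtrain of $W_{t,N}$.

A *cell system* consists of a row of cells $1,\dots,L$ and proper subsets $Z_1,\dots,Z_t$ of $[L]$. The *runs* of destination $a$ are the maximal intervals of cells contained in $Z_a$. The system is *coverable* if all cells can be covered by choosing at most one run of each destination.

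The *train of the system* is the following subtrain of $W_{t,tL}$. Each cell corresponds to $t$ consecutive rounds, and destination $a$ is deleted from the cells in $Z_a$. This train has at most $t^2L$ railcars.

**Lemma 2.** *A cell system is coverable if and only if its train saves a track.*

*Proof.* Take an inclusion-minimal cover. List its runs from left to right, and let $a_1,\dots,a_r$ be their destinations. In any occurrence of $a_1\cdots a_r$ as a subsequence, induction shows that $a_i$ lies beyond the $i$th run. This is impossible for $i=r$. Hence every permutation beginning with $a_1\cdots a_r$ is missing, and Lemma 1 applies.

Conversely, suppose that $a_1\cdots a_t$ is missing. Match it greedily from left to right, and let $a_r$ be the first letter that cannot be matched. Removing the $r-1$ matched railcars cuts the positions of $W_{t,tL}$ into $r$ stretches. The train has no railcar for $a_i$ in the $i$th stretch.

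Since $r-1<t$, each cell contains a round lying wholly in one stretch, say the $i$th. The cell then belongs to $Z_{a_i}$, and we assign it to $i$. Any cell between two cells assigned to $i$ lies wholly in the $i$th stretch, so it also belongs to $Z_{a_i}$. Hence a single run of $a_i$ covers all the cells assigned to $i$. ∎

## III. Equivalence of Train Marshalling and Set Cover

**Theorem 3.** *Track Saving, the TMP, the Table Problem and Set Cover have the same exponent. They also have the same restricted exponent.*

The main task is to turn a Set Cover instance into trains with only $(1+\varepsilon)u$ destinations. Each element will be one destination. We arrange the candidate sets at the leaves of several trees, and we use a few further destinations to cover everything except one leaf of each tree. These further destinations must be prevented from covering a whole tree. We achieve this by sharing them among all trees, so that any surplus in one tree causes a deficit in another. Such tight-sum arguments are familiar from numerical matching, the problem from which [1] derives NP-hardness.

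**Lemma 4.** *For all $C\ge1$ and $\varepsilon\in(0,1)$ there is a number $q_0$ with the following property. Let $q_0\le q\le\varepsilon u/6$. Let $\mathcal G_1,\dots,\mathcal G_q$ be families of at most $2^{Cu/q}$ subsets of $U$ each, and let $\mathcal F_j\subseteq\mathcal G_j$. Then one can list at most $2^{\varepsilon u}$ cell systems, with*

$$u\le t\le(1+\varepsilon)u,\qquad L=O_{C,\varepsilon}\bigl(u^2\,2^{Cu/q}\bigr),$$

*in time $Lu^{O(1)}$ per system, such that:*

1. *Some listed system is coverable if and only if there are pairwise disjoint sets $S_1\in\mathcal F_1,\dots,S_q\in\mathcal F_q$.*
2. *For fixed $\mathcal G_1,\dots,\mathcal G_q$, the length of the list and the numbers $t,L$ are fixed. In each listed system, every statement "$i\in Z_a$" is either independent of $\mathcal F_1,\dots,\mathcal F_q$ or equivalent to a single statement "$S\in\mathcal F_j$".*

*Proof.* Put $b=2^{\lceil4C/\varepsilon\rceil}$ and $D=\lceil Cu/(q\log b)\rceil$. For each $j\in[q]$, take a complete $b$-ary tree of depth $D$. It has at least $2^{Cu/q}$ leaves, so we can label distinct leaves with the members of $\mathcal G_j$.

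*The cells.* A leaf consists of one *switch cell*, followed, if the leaf has label $S$, by one cell for each element of $S$. An internal node with children $v_1,\dots,v_b$ is laid out as

$$\sigma_0\;v_1\;\sigma_1\;v_2\;\cdots\;\sigma_{b-1}\;v_b\;\sigma_b,$$

where the *separators* $\sigma_0,\dots,\sigma_b$ are new cells. The $q$ trees are laid out one after another. There are $L\le q(u+4)b^D$ cells in total, and $b^D\le b\,2^{Cu/q}$.

*The destinations.* A *profile* specifies, for each depth $d\in\{0,\dots,D-1\}$, a multiset of $q$ digits from $[b]$. We list one system per profile, with the following destinations.

- Each $e\in U$ is a destination. Its runs are the single cells representing $e$ in the leaves.
- Each tree $j$ has a destination. Its runs are the switch cells of those leaves of tree $j$ whose labels belong to $\mathcal F_j$.
- Each occurrence of a digit $x$ at depth $d$ of the profile gives a *left* and a *right* destination of depth $d$. In every node of depth $d$, in every tree, the left one has the run from $\sigma_0$ through $\sigma_{x-1}$. The right one has the run from $\sigma_x$ through $\sigma_b$.

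The intervals given to any one destination are disjoint and nonadjacent, so they are indeed its runs. Each $Z_a$ omits the first or the last cell of the row, so it is a proper subset.

Since $qD\le\varepsilon u/4+q$, the number of destinations is

$$t=u+q+2qD\le u+3q+\varepsilon u/2\le(1+\varepsilon)u.$$

Choose $q_0$ so that $b\log(q+1)\le q$ for all $q\ge q_0$. The number of profiles is then at most $(q+1)^{bD}\le2^{qD}\le2^{\varepsilon u}$. Property 2 is immediate, and it remains to prove property 1.

*From disjoint sets to a cover.* Follow the path from the root of tree $j$ to the leaf labeled $S_j$, for each $j$. Take the profile that records the child numbers used by these paths at each depth. At a node where a path enters child $x$, use a left and a right destination with digit $x$. They cover the whole node except that child. Only the $q$ selected leaves remain. The tree destinations cover their switch cells. The element destinations cover their other cells, because the sets $S_j$ are disjoint.

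*From a cover to disjoint sets.* Fix a cover of a listed system. We show by induction on $d$ that each tree $j$ has a node $w_j$ of depth $d$ that meets no run chosen by a left or right destination of depth less than $d$. For $d=0$, take the roots.

Suppose that the claim holds for some $d<D$. The separators $\sigma_0,\dots,\sigma_b$ of $w_j$ can only be covered by destinations of depth $d$. Moreover, $\sigma_0$ requires a left destination and $\sigma_b$ requires a right one. There are exactly $q$ of each kind, and each of their runs lies in a single node. Thus all of them are used, and each $w_j$ receives exactly one left destination and exactly one right destination. Let their digits be $x_j$ and $y_j$.

The separator $\sigma_{x_j}$ is not in the left run, so it must be in the right run. Therefore $y_j\le x_j$ for all $j$. But $(x_j)$ and $(y_j)$ are orderings of the same multiset, so they have the same sum. It follows that $x_j=y_j$ for all $j$. Child number $x_j$ of $w_j$ is then untouched by the destinations of depth $d$, which completes the induction.

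At depth $D$ we obtain one leaf per tree that is covered by tree and element destinations alone. Its switch cell is covered, so it has a label $S_j\in\mathcal F_j$. Each element destination covers at most one cell, so these labels are pairwise disjoint. ∎

**Example 2.** For $b=3$, a left and a right destination with digit 2 cover a node as follows:

$$\underbrace{\sigma_0\;v_1\;\sigma_1}_{\text{left}}\;\;v_2\;\;\underbrace{\sigma_2\;v_3\;\sigma_3}_{\text{right}}.$$

A left digit 3 would also cover $v_2$. In that case another tree would receive a left digit smaller than its right digit, and one of its separators would stay uncovered.

Lemma 4 allows $2^{Cu/q}$ sets per family, with $C$ fixed before $q$. This is a real restriction, since there are at least $2^{(u/q)\log q}$ sets of size $u/q$. To meet it we use the sparsification by canonical solutions introduced in [7] and [8]. We need the following container lemma, which is purely combinatorial and does not depend on any satisfiability algorithm.

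**Lemma 5** ([8, Lemma 3.1]). *Let $\mathcal K$ be a downward-closed family of subsets of a finite set $P$. Suppose that $\mathcal K$ has fewer than $d^\ell$ members of size at most $\ell$, where $\ell$ is a positive integer and $d\ge1$. Given these members, one can compute, in time polynomial in $d^\ell$ and $|P|$, fewer than $d^\ell$ subsets of $P$, called containers. Each container has size less than $2\ell d$, and every member of $\mathcal K$ lies in some container.*

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there are $\gamma,A>0$ such that the following holds for all large $u$. Let $s$ be an integer with $\log u\le s\le\gamma u$. From a Set Cover instance of width at most $s$, one can compute at most $2^{\varepsilon u}$ trains in time $2^{\varepsilon u+As}\,\mathrm{poly}(u,m)$. Each has between $u$ and $(1+\varepsilon)u$ destinations and at most $2^{As}$ railcars. The instance has a solution if and only if one of the trains saves a track.*

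*Proof.* We may assume that every element lies in some input set. A *piece* is a nonempty subset of $U$ of size at most $2s$. Its *cost* is the least number of input sets that cover it, which lies in $[2s]$.

The instance has a solution if and only if $U$ can be partitioned into at most $2u/s$ pieces of total cost at most $\kappa$. One direction is clear. For the other, assign each element to one set of a solution. Merge the resulting parts one at a time, closing a piece as soon as its size exceeds $s$. This gives at most $u/s+1\le2u/s$ pieces.

Let $P$ be the set of pieces. Give the $i$th piece the weight $2^{|P|}\cdot\text{cost}+2^{i-1}$. Distinct sets of pieces then have distinct weights, and a smaller total cost implies a smaller weight. Call a set of pairwise disjoint pieces *canonical* if it is the lightest such set with its union and its number of pieces. The family $\mathcal K$ of canonical sets is downward closed, because a noncanonical subset could be exchanged for a lighter one. If the instance has a solution, then $\mathcal K$ contains a partition of the kind described above.

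Let $\theta\in(0,1/2)$ be a small constant, and require $\gamma\le\theta/2$. Put

$$\ell=\lfloor\theta u/(2s)\rfloor\ge\theta u/(4s),\qquad V=2^{2H(\theta)u}.$$

A canonical set of at most $\ell$ pieces is determined by its number of pieces and by its union, which has size at most $\theta u$. For large $u$ there are thus fewer than $V$ such sets, and also $|P|\le V$. These sets and all costs can be computed by dynamic programming over the subsets of size at most $\theta u$.

Apply Lemma 5 with $d=V^{1/\ell}\le2^{8s/\theta}$. It gives fewer than $V$ containers, each of size at most

$$2\ell d\le u\,2^{8s/\theta}\le2^{9s/\theta}.$$

The work so far is $V^{O(1)}\mathrm{poly}(u,m)$, with an absolute constant in the exponent. Choose $\theta$ so that this power of $V$ is at most $2^{\varepsilon u/4}$.

For each container, try every $q\le2u/s$ and every sequence of pairs $(s_j,\kappa_j)\in[2s]^2$, $j\in[q]$, with $\sum_j s_j=u$ and $\sum_j\kappa_j\le\kappa$. Since $s\ge\log u$, there are at most $u(2s)^{4u/s}=2^{o(u)}$ choices. Let $\mathcal F_j=\mathcal G_j$ consist of the pieces in the container with size $s_j$ and cost $\kappa_j$. Pairwise disjoint representatives of these families partition $U$. Hence they exist for some container and some choice exactly when the instance has a solution.

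Put $C=18/\theta$. Then $|\mathcal F_j|\le2^{Cu/q}$, and

$$1/(2\gamma)\le u/(2s)\le q\le2u/\log u.$$

For small $\gamma$ and large $u$, Lemma 4 therefore applies with $C$ and $\varepsilon/4$. We output the trains of all the resulting cell systems, and Lemma 2 gives correctness. There are at most $2^{\varepsilon u/2+o(u)}$ trains. Each has $O(u^42^{2Cs})$ railcars, so we may take $A=2C+5$. ∎

The reduction in the opposite direction cuts a solution into short parts, as is done for Hamiltonian cycles in [9].

**Lemma 7.** *Let $1\le s\le t$, let $q=\lceil t/s\rceil$, and let $M$ be the number of subsets of $[t]$ of size at most $s$. The Table Problem reduces to at most $(n(s+1))^q$ instances of Set Cover. Each has $t+q$ elements, width at most $s+1$ and at most $qM$ sets, and is constructed in time $M\,\mathrm{poly}(n,t)$.*

*Proof.* Regard $a$ as a move from state $i$ to state $\omega(i,a)+_n1$ at cost $\delta(i,a)$. By (1), we seek an ordering of all $t$ moves, starting at state 1, that minimizes the total cost plus $K[i,\varnothing]$ for the final state $i$.

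Write $t=s_1+\dots+s_q$ with $1\le s_j\le s$, and put $i_0=1$. Guess the state $i_j$ reached after the $j$th group of $s_j$ moves, and the cost $\kappa_j$ of that group. Let $\mathcal F_j$ consist of the $s_j$-subsets of $[t]$ that, in some order, lead from $i_{j-1}$ to $i_j$ at cost $\kappa_j$. These are found by dynamic programming over subsets of size at most $s$.

Add one new element for each $j$, and insert it into every member of $\mathcal F_j$. A cover by $q$ sets must use one member of each family, and these members must partition $[t]$. The answer is the least value of $\sum_j\kappa_j+K[i_q,\varnothing]$ over the guesses that admit such a cover. ∎

*Proof of Theorem 3.* Track Saving reduces to the TMP, and the TMP reduces to the Table Problem, without changing $n$ or $t$. Two further inequalities close the cycle.

*The Table Problem is no harder than Set Cover.* Apply Lemma 7 with $s=\lfloor\theta t\rfloor$, for a small constant $\theta>0$. Then $q=O(1)$. We obtain polynomially many instances, each with $t+O(1)$ elements and $O(2^{H(\theta)t})$ sets. A Set Cover algorithm with exponent $c$ thus yields exponent $c+O(H(\theta))$, and we let $\theta\to0$.

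If $n\le t^\alpha$, take instead $s=\lceil\varepsilon^{-1}(\alpha+1)\log t\rceil$. There are then $2^{\varepsilon t}t^{O(1)}$ instances. Each has $t+o(t)$ elements, $2^{o(t)}$ sets and width $O(\log t)$. Letting $\varepsilon\to0$ gives the inequality for restricted exponents.

*Set Cover is no harder than Track Saving.* Suppose that Track Saving can be solved in time $O(2^{ct}n^r)$, with $r\ge1$. Given $\varepsilon$, take $\gamma$ and $A$ from Lemma 6, and decrease $\gamma$ so that $Ar\gamma\le\varepsilon$. Put $s=\lfloor\gamma u\rfloor$.

We first remove large sets. From a solution, repeatedly select a set that covers more than $s$ new elements, as long as one exists. At most $u/s=O(1)$ sets are selected, so they can be guessed in polynomially many ways. Let $\kappa_0$ be their number and $U_0$ their union. Replace each input set $S$ by $S\setminus U_0$, and discard it if it still has more than $s$ elements. Add the singletons of $U_0$, and set the budget to $\kappa-\kappa_0+|U_0|$. The new instance has universe $U$ and width at most $s$. Some guess gives a solvable instance if and only if the original one is solvable.

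By Lemma 6, Set Cover is now solved in time $2^{(c(1+\varepsilon)+2\varepsilon)u}\,\mathrm{poly}(u,m)$, and we let $\varepsilon\to0$.

For width at most $\alpha\log u$, apply Lemma 6 directly with $s=\lceil\alpha\log u\rceil$. The trains satisfy $n\le2^{As}\le t^{2\alpha A}$, so the inequality also holds for restricted exponents. ∎

The log-Set Cover Conjecture [9] states that, for every $\varepsilon>0$, Set Cover of some width $O(\varepsilon^{-1}\log u)$ cannot be solved in time $2^{(1-\varepsilon)u}\,\mathrm{poly}(u,m)$. If it holds, then all the exponents in Theorem 3 equal 1. Conversely, an algorithm for unrestricted Set Cover with base below 2 would give one for the TMP.

## IV. An Unconditional Lower Bound for Monotone Circuits

A *monotone real circuit* [11], [12] has Boolean variables and real constants as inputs. Each gate applies an arbitrary nondecreasing real function to two earlier values. Minimum, maximum, addition, AND and OR are all permitted. We describe a subtrain of $W_{t,N}$ by $n=tN$ bits, where $z_l=1$ means that railcar $l$ is present.

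Recurrence (1) belongs to this model. Keep the numbering and the blocks of $W_{t,N}$, and treat absent railcars as unused positions. Then

$$K[i,X]=\min_{a\in X}\ \max_{l\in B_a}\ z_l\cdot\bigl(\mathbf 1[l<i\text{ or }l=n]+K[l+_n1,\,X\setminus\{a\}]\bigr).$$

Indeed, continuing from a later position never uses fewer segments, so the maximum is attained at the present railcar that is placed last. All values are nonnegative, so the products are monotone. This gives a circuit for $k_{\rm opt}$ with $O(n^22^t)$ gates. One more gate tests whether $k_{\rm opt}\ge t$.

**Theorem 8.** *Let $\varepsilon\in(0,1)$, let $t$ be sufficiently large, and let $N=\lfloor2^{\varepsilon t}\rfloor$. Suppose that a monotone real circuit outputs 1 on the subtrains of $W_{t,N}$ that need $t$ tracks, and 0 on the other subtrains. Then it has at least $2^{(1-\varepsilon)t}$ gates.*

Since $\varepsilon$ is arbitrary, no family of such circuits for all $t$ and $N$ has size $c^tn^{O(1)}$ with $c<2$.

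We first prove a lower bound for a partition problem that is sparse enough for Lemma 4. The framework is Razborov's approximation method [13], extended to real gates in [11] and [12]. The negative inputs come from inconsistent linear equations, a known source of monotone hardness (see, e.g., [14]). To reach the base 2, our approximators limit the number of distinct *unions* of partial solutions. These unions are what a dynamic program over subsets stores.

Fix integers $C\ge1$ and $q\ge2$, and let $u$ be a multiple of $q^C$. Give each element of $U$ a list in $[q]^C$, using every list equally often. Let $U_j$ be the set of elements whose lists contain $j$, so that $|U_j|\le Cu/q$. The function $\mathrm{PART}$ has a variable $x_{j,S}$ for each $j\in[q]$ and $S\subseteq U_j$. It equals 1 if there is a partition $(S_1,\dots,S_q)$ of $U$, with empty parts allowed, such that all $x_{j,S_j}=1$.

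A *term* on $J\subseteq[q]$, where $|J|\le q/2$, is a tuple $\tau=(S_j)_{j\in J}$ of pairwise disjoint sets $S_j\subseteq U_j$. For $I\subseteq J$, write $X_I(\tau)=\bigcup_{i\in I}S_i$. We call $X_J(\tau)$ the *union* of $\tau$, and we write $\tau-j$ for the term with entry $j$ deleted.

Let $p$ be a prime. For $h\in\mathbb F_p^U$, put $h(S)=\sum_{e\in S}h_e$. A pair $(h,g)$ with $g\in\mathbb F_p^q$ defines the input in which $x_{j,S}=1$ exactly when $h(S)=g_j$. The pair *accepts* $\tau$ if $h(S_j)=g_j$ for all $j\in J$. Note that

$$\textstyle\sum_jg_j\ne h(U)\quad\Longrightarrow\quad\mathrm{PART}(h,g)=0.\tag{2}$$

Write $\chi(y)=\exp(2\pi\mathrm iy/p)$ and $\hat f(h)=\sum_vf(v)\chi(h\cdot v)$. The next lemma is a coarse additive-energy estimate for discrete cubes (compare [15]). Its proof uses the standard tensorization argument [16].

**Lemma 9.** *For all $q$ and all $\beta,R>0$ there is a prime $p$ such that the following holds for large $u$. Let $Y\subseteq\mathbb F_p$ have at most $q+1$ elements. Let $\mu$ be a probability distribution on $Y^U$ with all point masses at most $2^{-\beta u}$. Then $|\hat\mu(h)|\ge p^{-q}$ for at most a $2^{-Ru}$ fraction of the vectors $h$.*

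*Proof.* Put $M=(R+2)/\beta$. For an integer $\nu\ge M$, let $r=2\nu/(2\nu-M)$. Then $1<r\le2$ and $(r-1)(2\nu-M)=M$. We claim that $\nu$ and $p$ can be chosen so that every $f:Y\to\mathbb C$ satisfies

$$\mathbb E_{h\in\mathbb F_p}|\hat f(h)|^{2\nu}\le2\Bigl(\sum_y|f(y)|^r\Bigr)^{2\nu-M}.\tag{3}$$

Expanding the left side and using orthogonality shows that it does not decrease when $f$ is replaced by $|f|$. By homogeneity, we may assume that $f$ is a probability distribution. Let $\mathrm{Ent}(f)$ be its Shannon entropy. By Jensen's inequality, the right side of (3) is at least $2^{1-M\,\mathrm{Ent}(f)}$. This proves (3) when $\mathrm{Ent}(f)\le1/M$.

Otherwise $f$ has two masses of size at least some constant $\zeta=\zeta(q,M)\in(0,1/2]$. The left side is then at most

$$\frac1p\sum_{i=0}^{p-1}\bigl(1-2\zeta+2\zeta|\cos(\pi i/p)|\bigr)^{2\nu}.$$

As $p\to\infty$ this tends to an integral, and the integral tends to 0 as $\nu\to\infty$. Choose $\nu$ and then $p$ so that the expression is at most $(q+1)^{-M}\le2^{-M\,\mathrm{Ent}(f)}$. This proves the claim.

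Inequality (3) reads $\|\hat f\|_{2\nu}\le2^{1/(2\nu)}\|f\|_r$, with the uniform probability measure on the left and the counting measure on the right. Now let $f$ be a function on $Y^U$, and let $f_y$ be its slice with first coordinate $y$. Applying (3) in that coordinate, and then Minkowski's inequality in $L^{2\nu/r}$, gives

$$\|\hat f\|_{2\nu}^r\le2^{r/(2\nu)}\sum_y\|\hat f_y\|_{2\nu}^r.$$

By induction, $\|\hat f\|_{2\nu}\le2^{u/(2\nu)}\|f\|_r$. Since $\sum_v\mu(v)^r\le2^{-\beta u(r-1)}$, we obtain

$$\mathbb E_h|\hat\mu(h)|^{2\nu}\le2^{u-\beta Mu}=2^{-(R+1)u}.$$

Markov's inequality finishes the proof as soon as $2^u\ge p^{2\nu q}$. ∎

The following lemma takes the place of the sunflower lemma in the approximation method.

**Lemma 10.** *For all $q$ and all $\eta,R>0$ there is a prime $p$ such that the following holds for large $u$. Let $T$ be a set of more than $2^{\eta u}$ terms on $J$ with distinct unions. Then there are a nonempty $T'\subseteq T$, an index $j\in J$, and a set $E\subseteq\mathbb F_p^U$ of density at most $p^q2^{-Ru}$ with this property: if $h\notin E$ and $(h,g)$ accepts $\tau-j$ for some $\tau\in T'$, then $(h,g)$ accepts a member of $T'$.*

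*Proof.* Put $\beta=\eta/2^q$ and take $p$ from Lemma 9. Start with $T'=T$. Call $I\subseteq J$ *fixed* if $X_I$ is constant on $T'$. While some $I$ is not fixed and $X_I$ takes one value on more than a $2^{-\beta u}$ fraction of $T'$, restrict $T'$ to that value.

Each step fixes a new set $I$, so there are at most $2^q$ steps, and $|T'|>1$ at the end. Hence $J$ is not fixed. A union of fixed sets is fixed, so some $j\in J$ lies in no fixed set.

For $a\in\mathbb F_p^J$, let $\mu_a$ be the distribution of the vector $\sum_{i\in J}a_i\mathbf 1_{S_i}$ for a uniformly random term of $T'$. The fraction of $T'$ accepted by $(h,g)$ is

$$p^{-|J|}\sum_{a\in\mathbb F_p^J}\chi(-a\cdot g)\,\hat\mu_a(h).\tag{4}$$

Call $a$ *rigid* if all its level sets $\{i:a_i=y\}$ with $y\ne0$ are fixed. Because the sets $S_i$ are disjoint, the vector $\sum_ia_i\mathbf 1_{S_i}$ has its entries in $\{0\}\cup\{a_i:i\in J\}$, and it determines $X_I$ for each such level set $I$. If $a$ is not rigid, all masses of $\mu_a$ are therefore at most $2^{-\beta u}$. Let $E$ consist of the $h$ for which $|\hat\mu_a(h)|\ge p^{-q}$ for some nonrigid $a$. Lemma 9 gives the required bound on its density.

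Suppose that $h\notin E$ and that $(h,g)$ accepts $\tau-j$, where $\tau\in T'$. If $a$ is rigid, then $a_j=0$ and $\mu_a$ is concentrated on the vector given by $\tau$. Its summand in (4) thus equals 1. At least one vector is rigid, namely $a=0$. The nonrigid summands have total absolute value less than 1. Hence (4) is positive. ∎

**Lemma 11.** *Fix $C$, $q$ and $\eta>0$. For large $u$, every monotone real circuit for $\mathrm{PART}$ has at least*

$$4^{-q}\,2^{-2\eta u}\,\bigl(\tfrac12+C^{-1/2}\bigr)^{-u}$$

*gates.*

*Proof.* We may assume that the circuit has $G\le2^u$ gates. Take $R=2+2\log(q+1)$, and take $p$ from Lemma 10. There are at most $\Theta=2^q(q+1)^u$ terms.

*The approximators.* We assign to each node $v$ a real function $F_v$ on terms that does not decrease when a term is extended. A term $\tau$ on $J$ is *critical* for $v$ if $F_v(\tau-j)<F_v(\tau)$ for all $j\in J$. We also build a set $E^*$ of exceptional vectors, so that the following hold for every node.

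- (a) If $h\notin E^*$ and $(h,g)$ accepts $\tau$, then $v(h,g)\ge F_v(\tau)$.
- (b) For each $J$, the critical terms on $J$ have at most $2^{\eta u}$ distinct unions.

For a constant input, let $F_v$ be that constant. For the variable $x_{j,S}$, let $F_v(\tau)=1$ if $\tau$ has $j$th entry $S$, and let $F_v(\tau)=0$ otherwise. Both properties hold at these nodes.

Process the gates in order. For a gate $v=\varphi(v_1,v_2)$, start with $F_v=\varphi(F_{v_1},F_{v_2})$, which satisfies (a). While (b) fails for some $J$, apply Lemma 10 to more than $2^{\eta u}$ critical terms on $J$ with distinct unions, and add $E$ to $E^*$. Choose $\tau\in T'$ with the least value $\lambda=F_v(\tau)$. On $\tau-j$ and all its extensions, replace $F_v$ by $\max\{F_v,\lambda\}$.

The function remains nondecreasing. Property (a) is also preserved: a nonexceptional pair accepting $\tau-j$ accepts a member of $T'$, and that member already had value at least $\lambda$.

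Each step strictly raises $F_v(\tau-j)$ and introduces no new value. So the process stops after at most $\Theta^2$ steps per gate. The final density of $E^*$ is at most

$$2^u\,\Theta^2\,p^q\,2^{-Ru}=(4p)^q\,2^{-u}<1.$$

Fix $h\notin E^*$. Every term omits some index, so we can choose $g$ such that $(h,g)$ accepts it and $\sum_jg_j\ne h(U)$. By (2) and (a), the function assigned to the output is at most 0 on every term.

*The positive inputs.* Let each element independently choose a uniformly random position in its list and join the part named there. This gives a partition $\pi=(S_1,\dots,S_q)$. We identify it with the input in which only the variables $x_{j,S_j}$ equal 1. Write $\pi|_J=(S_j)_{j\in J}$.

Call a node $v$ *good* for $\pi$ if $F_v(\pi|_J)\ge v(\pi)$ for some $J$ with $|J|\le q/2$. All inputs are good, and the output is not. Let $v=\varphi(v_1,v_2)$ be the first gate that is not good. For $i=1,2$, choose an inclusion-minimal $J_i$ witnessing that $v_i$ is good. Then $\pi|_{J_i}$ is critical for $v_i$. Moreover $|J_1\cup J_2|>q/2$, since otherwise

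$$F_v(\pi|_{J_1\cup J_2})\ge\varphi\bigl(v_1(\pi),v_2(\pi)\bigr)=v(\pi).$$

Associate with $\pi$ the tuple consisting of $v$, $J_1$, $J_2$ and the unions of $\pi|_{J_1}$ and $\pi|_{J_2}$. By (b), at most $G\,4^q\,2^{2\eta u}$ tuples occur.

*The probability of one tuple.* The sets $J_1,J_2$ divide $[q]$ into four classes: $J_1\cap J_2$, $J_1\setminus J_2$, $J_2\setminus J_1$, and the rest. Their relative sizes $\rho_1,\dots,\rho_4$ are all at most $1/2$. The two unions prescribe the class into which each element must fall.

Let $\phi_i(e)$ be the fraction of the entries in the list of $e$ that lie in class $i$. By independence and the AM–GM inequality, the tuple has probability at most

$$\prod_{e\in U}\max_i\phi_i(e)\le\bigl(\mathbb E_e\max_i\phi_i(e)\bigr)^u.$$

The list of a uniformly random element is uniform in $[q]^C$. Hence $\phi_i(e)$ has mean $\rho_i$ and variance at most $\rho_i/C$, and

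$$\mathbb E_e\max_i\phi_i(e)\le\tfrac12+\Bigl(\sum_i\mathbb E_e(\phi_i(e)-\rho_i)^2\Bigr)^{1/2}\le\tfrac12+C^{-1/2}.$$

The probabilities of all tuples sum to 1, which gives the bound on $G$. ∎

*Proof of Theorem 8.* Put $\eta=\varepsilon/10$. Choose $C$ with $\frac12+C^{-1/2}\le2^{-(1-\eta)}$. Then choose $q\ge\max\{q_0,C/\eta\}$, where $q_0$ is given by Lemma 4 for $C$ and $\eta$. Let $u$ be the largest multiple of $q^C$ with $(1+\eta)u\le t$.

For each vector $(s_1,\dots,s_q)$ of nonnegative integers with sum $u$, let $\mathcal G_j$ consist of the $s_j$-subsets of $U_j$. Then $|\mathcal G_j|\le2^{Cu/q}$. Apply Lemma 4 with

$$\mathcal F_j=\{S\in\mathcal G_j:x_{j,S}=1\}.$$

Pad each cell system to exactly $t$ destinations by adding empty sets $Z_a$. Its train uses $tL=O(t^32^{\eta t})\le N$ rounds, so it is a subtrain of $W_{t,N}$.

Altogether we obtain at most $(u+1)^q2^{\eta u}$ subtrains. By Lemmas 2 and 4, $\mathrm{PART}(x)=1$ exactly when one of them saves a track. In each of them, every bit $z_l$ is a constant or has the form $1-x_{j,S}$.

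Let the circuit in the theorem have $G$ gates. Replace each gate $\varphi(y,y')$ by $1-\varphi(1-y,1-y')$, which is again nondecreasing. On the inputs $1-z_l$, the new circuit outputs 1 if the subtrain saves a track and 0 otherwise. Take one copy for each of our subtrains, and take the maximum of their outputs. This is a monotone real circuit for $\mathrm{PART}$ with at most $(u+1)^q2^{\eta u}(G+1)$ gates. Since $u\ge(1-\eta)t-O(1)$, Lemma 11 gives

$$G\ge2^{(1-4\eta)u-o(u)}\ge2^{(1-5\eta)t-o(t)}\ge2^{(1-\varepsilon)t}$$

for all large $t$. ∎

## V. Conclusions

The special form of a train's tables does not lower the optimal exponential base. An algorithm with base below 2 for deciding whether one track can be saved would give one for recurrence (1) on arbitrary tables, and one for unrestricted Set Cover. The converse implications also hold. For monotone real circuits, the base 2 attained by the recurrence of Falsafain and Tamannaei is optimal.

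Two questions remain. First, Theorem 8 does not cover algorithms that use subtraction, such as inclusion-exclusion. By Theorem 3, finding the best base for general algorithms is the same problem as finding it for Set Cover. Second, our circuit bound uses trains whose length is a small exponential in $t$. We do not know whether it holds for polynomially long trains.

## References

[1] E. Dahlhaus, P. Horak, M. Miller, and J. F. Ryan, "The train marshalling problem," *Discrete Appl. Math.*, vol. 103, pp. 41–54, 2000.

[2] L. Brueggeman, M. Fellows, R. Fleischer, M. Lackner, C. Komusiewicz, Y. Koutis, A. Pfandler, and F. Rosamond, "Train marshalling is fixed parameter tractable," in *Proc. FUN*, 2012.

[3] F. Rinaldi and R. Rizzi, "Solving the train marshalling problem by inclusion–exclusion," *Discrete Appl. Math.*, vol. 217, 2017.

[4] H. Falsafain and M. Tamannaei, "A novel dynamic programming approach to the train marshalling problem," *IEEE Trans. Intell. Transp. Syst.*, doi:10.1109/TITS.2019.2898476; arXiv:1903.08364, 2019.

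[5] M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström, "On problems as hard as CNF-SAT," *ACM Trans. Algorithms*, vol. 12, no. 3, 2016.

[6] Ł. Kowalik and J. Lauri, "On finding rainbow and colorful paths," *Theoret. Comput. Sci.*, vol. 628, pp. 110–114, 2016.

[7] L. Chen, Y. Mao, and G. Zhang, "Refuting the Set Cover Conjecture via decision sparsification," arXiv:2612.05587, 2026.

[8] T. Koana, S. Kumabe, and J. Nederlof, "Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers," arXiv:2612.05927, 2026.

[9] R. Krauthgamer and O. Trabelsi, "The Set Cover Conjecture and subgraph isomorphism with a tree pattern," in *Proc. STACS*, 2019.

[10] P. Uznański, "All permutations supersequence is coNP-complete," arXiv:1506.05079, 2015.

[11] P. Pudlák, "Lower bounds for resolution and cutting plane proofs and monotone computations," *J. Symbolic Logic*, vol. 62, 1997.

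[12] A. Haken and S. A. Cook, "An exponential lower bound for the size of monotone real circuits," *J. Comput. Syst. Sci.*, vol. 58, 1999.

[13] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Dokl. Akad. Nauk SSSR*, vol. 281, 1985.

[14] M. Göös, P. Kamath, R. Robere, and D. Sokolov, "Adventures in monotone complexity and TFNP," in *Proc. ITCS*, 2019.

[15] J. de Dios Pont, R. Greenfeld, P. Ivanisvili, and J. Madrid, "Additive energies on discrete cubes," *Discrete Analysis*, 2023.

[16] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.
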